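# Lower Bounds for SQP Methods That Keep Only the Nearly Most Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The dwindling filter algorithm of Gu and Zhu builds its subproblem from the constraints whose values are within a tolerance of the largest violation. A determinant test reduces this tolerance from an initial value $\epsilon_0$. This paper proves lower bounds for such subproblems that hold for every sequence of step lengths in $[0,1]$.

The first example is a convex problem with $m$ variables, $m$ constraints and a Jacobian of condition number $O(m)$. With exact or nearly exact Hessians, the determinant test forces $m^{(1-o(1))\log_2m}$ iterations to reach an accuracy that takes one iteration without the test. For normalized strictly convex quadratic programs with the exact Hessian and a fixed tolerance, the best step lengths need $\Theta(\epsilon_0^{-2/3})$ iterations in the worst case. This lower bound uses only $O(\log(1/\epsilon_0))$ constraints, and it yields an exponential lower bound for the Gu–Zhu algorithm with the exact Hessian and any dwindling function.

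**Keywords** Modified subproblem, Working set, Dwindling filter, Iteration complexity, Lower bound

**2000 MR Subject Classification** 65K05, 90C30, 90C55, 90C60

## 1 Introduction

We study sequential quadratic programming (SQP) for the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in I=\{1,\dots,m\},\tag{1.1}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are smooth. An SQP iteration becomes cheaper if its subproblem contains only the nearly most violated constraints. This device goes back at least to Pshenichnyi's linearization method (see [12]).

Gu and Zhu [9] combine it with a determinant test that keeps the selected gradients linearly independent (see also [13]), and with Zhou's always feasible subproblem [15]. They accept steps by the dwindling filter of Chen and Sun [4], a variant of the filter of Fletcher and Leyffer [6]. They count the small subproblem among the merits of their method, and they close by asking how the dwindling function should be chosen. That function only decides which trial steps are accepted. We therefore ask how fast the method can be when all step lengths are chosen optimally, with full knowledge of the problem.

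Exponential examples are known for the simplex method [10], for parametric quadratic programming [7, 11] and for Wolfe's minimum norm point method [5]. Bach, Disser, Huiberts and Mosis [1] treat the active set method for convex maximization under every pivot rule. In all these results the method prescribes the step length, so it cannot jump over breakpoints and repair the resulting violation later.

The exponent $2/3$ occurs in the work of Carmon et al. [3]. They show that an oracle for minimization over balls of radius $r$ has complexity $r^{-2/3}$, up to logarithmic factors. Their lower bound hides affine pieces from the method, and so needs at least as many pieces as iterations. In our examples nothing is hidden, and there are far fewer constraints than iterations.

We prove the following results.

1. Consider a projection onto the intersection of a ball and the monotone cone in $\mathbb R^m$, with matrices within $m^{-2}$ of the identity (these include the exact Hessians). Under the determinant test, every choice of step lengths in $[0,1]$ needs superpolynomially many iterations. After redundant constraints are added, reaching violation $\epsilon$ can take $2^{\Omega(\epsilon^{-2/3})}$ iterations.
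2. There are normalized projection problems with $O(\log(1/\epsilon_0))$ linear constraints on which, with the exact Hessian and tolerances at most $\epsilon_0$, every such choice needs $\Omega(\epsilon_0^{-2/3})$ iterations.
3. For the fixed tolerance $\epsilon_0$ and a large enough radius in Zhou's subproblem, a ratio test solves every normalized projection problem with linear constraints in $O(\epsilon_0^{-2/3})$ iterations. It needs no acceleration and loses no logarithmic factor.

Section 2 describes the methods considered. Sections 3, 4 and 5 prove the three results in turn. No convergence result of [9] is used.

## 2 Description of the Algorithm

Norms are Euclidean. Following [9, 15], put

$$\Phi(x)=\max\{0,\ g_j(x):j\in I\},$$
$$\Psi^0(x,\sigma)=\min_{\|d\|\le\sigma}\max\{0,\ g_j(x)+\nabla g_j(x)^{\rm T}d:j\in I\}.$$

Then $0\le\Psi^0\le\Phi$. For convex constraints, $\Psi^0(x,\sigma)=0$ whenever a feasible point lies within distance $\sigma$ of $x$. Define

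$$L(x,\epsilon)=\{j\in I:g_j(x)\ge\Phi(x)-\epsilon\}.$$

We consider two ways of choosing the tolerance $t_k$ at the iterate $x_k$.

**Rule F** (fixed tolerance). Take $t_k=\epsilon_0$.

**Rule D** (determinant test, Step 2 in [9]). Take the first $t_k$ among $\epsilon_0,\epsilon_0/2,\epsilon_0/4,\dots$ such that $\det(A_k^{\rm T}A_k)\ge t_k$, where $A_k=(\nabla g_j(x_k),\ j\in L(x_k,t_k))$.

**Scheme 2.1** Given $x_0$, repeat the following for $k=0,1,\dots$.

**Step 1** Choose $t_k$ and set $L_k=L(x_k,t_k)$.

**Step 2** Choose a symmetric positive definite $H_k$ and a radius $\sigma_k>0$. Let $d_k$ solve

$$\min\ \nabla f(x_k)^{\rm T}d+\tfrac12d^{\rm T}H_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^{\rm T}d\le\Psi^0(x_k,\sigma_k),\quad j\in L_k.\tag{2.1}$$

**Step 3** Choose any $\alpha_k\in[0,1]$ and set $x_{k+1}=x_k+\alpha_kd_k$.

Step 3 includes every line search along $d_k$ with steps at most one, whatever filter or merit function it uses. We call $x_k+d_k$ the *target* of iteration $k$.

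By the *Gu–Zhu algorithm* we mean [9, Algorithm 2.1]. It uses Rule D and (2.1). It stops when $\|d_k\|+h(x_k)\le\epsilon$, where $h\ge\Phi$ is an $\ell_p$ norm of the violation. It moves either to $x_k+d_k$ or to $x_k+\alpha q_k$ with $\alpha\in(0,1]$, where

$$q_k=\rho_k(d_k+\bar d_k),\qquad\rho_k=-\nabla f(x_k)^{\rm T}d_k,\qquad\|\bar d_k\|\le|\rho_k|\sqrt m\,\|(A_k^1)^{-1}\|.\tag{2.2}$$

Here $A_k^1$ is a nonsingular square submatrix of $A_k$. We need no other property of $\bar d_k$.

**Lemma 2.1** *Let $\eta>0$, and add to (1.1) the redundant constraints $g_j-\eta\le0$, $j\in I$. Then $\Phi$ and $\Psi^0$ do not change. If $\Phi(x_k)>0$ and the original gradients are linearly independent at $x_k$, then Rule D ends with $t_k<\eta$ and selects no added constraint.*

**Proof** The first claim is immediate. A tolerance of at least $\eta$ selects a most violated constraint together with its copy, so the determinant is zero. A smaller tolerance selects no copy, so the determinant is one of finitely many positive numbers. ∎

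From now on $f(x)=\frac12\|x\|^2$.

## 3 A Lower Bound for the Determinant Test

Fix $\epsilon_0>0$ and $\sigma\in(0,1]$. Let $n=m$, $\omega=m^{-4}$ and $b=\sigma/(4\sqrt m)$. Define

$$c_1(\xi)=1-\xi_1+\omega\|\xi\|^2,\qquad c_i(\xi)=\xi_{i-1}-\xi_i\quad(2\le i\le m),$$
$$g_i(x)=\frac b{\sqrt2}\,c_i(x/b).\tag{3.1}$$

The first constraint describes a ball. The others describe the monotone cone and have unit normals.

**Assumption 3.1** The integer $m$ is sufficiently large in terms of $\epsilon_0$ and $\sigma$. Scheme 2.1 starts from $x_0=0$ and uses $\sigma_k\ge\sigma$ and $\|H_k-\mathrm{Id}\|\le m^{-2}$.

We work in the variable $\xi=x/b$ and write $\xi^k=x_k/b$. The tolerance for the functions $c_i$ is then $\sqrt2\,t_k/b$, which we call the *scaled tolerance*.

Let $\mathbf 1_r=e_1+\dots+e_r$, with $\mathbf 1_0=0$. The point $\bar\xi=2\cdot\mathbf 1_m$ is feasible, and $c_1(\bar\xi)\le-\frac12$. If $\|\xi\|\le2\sqrt m$, then $b\|\xi-\bar\xi\|\le\sigma$, so $\Psi^0=0$. The subproblem becomes

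$$\min\ \xi^{\rm T}d+\tfrac12d^{\rm T}Hd\quad\text{s.t.}\quad c_i(\xi)+\nabla c_i(\xi)^{\rm T}d\le0,\quad i\in L.\tag{3.2}$$

The *rank* of $L$, or of an iteration using $L$, is the largest $r\ge0$ with $\{1,\dots,r\}\subseteq L$. The rank almost determines the target.

**Lemma 3.1** *Let $\|\xi\|\le2\sqrt m$ and $\|H-\mathrm{Id}\|\le m^{-2}$, and let $L$ have rank $r$. Then the target $T=\xi+d$ and the multipliers of (3.2) satisfy*

$$\|T-\mathbf 1_r\|=O(m^{-3/2}),\qquad\lambda_1\le16m,\qquad\lambda_i>0\quad(1\le i\le r),$$

*with an absolute implied constant.*

**Proof** Put $\lambda_i=0$ for $i\notin L$, including $i=m+1$. Let $p=\bar\xi-T$. The KKT conditions and convexity of the constraints give $(\xi+Hd)^{\rm T}p\ge\lambda_1/2$. Since

$$\xi+Hd=\bar\xi+(H-\mathrm{Id})(\bar\xi-\xi)-Hp,$$

we obtain $\lambda_1/2\le4\sqrt m\|p\|-\frac12\|p\|^2$. Hence $\lambda_1\le16m$ and $\|p\|\le8\sqrt m$. In particular, $\|T\|$ and $\|d\|$ are $O(\sqrt m)$.

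Put

$$w=(H-\mathrm{Id})d+2\omega\lambda_1\xi,\qquad\theta=1+\omega(2\xi^{\rm T}T-\|\xi\|^2).$$

Then $\|w\|=O(m^{-3/2})$ and $\theta=1+O(m^{-3})$. Stationarity reads

$$T_i+w_i=\lambda_i-\lambda_{i+1},\qquad1\le i\le m.\tag{3.3}$$

Together with feasibility and complementarity, this says that $T$ is the projection of $-w$ onto

$$\{z:\ z_1\ge\theta\text{ if }1\in L;\ \ z_{i-1}\le z_i\text{ for }i\in L\setminus\{1\}\}.$$

The projection of $0$ onto this set is $\theta\mathbf 1_r$. Projections are nonexpansive, so $\|T-\theta\mathbf 1_r\|\le\|w\|$, which gives the estimate for $T$. The left side of (3.3) is therefore positive for $i\le r$, and so is $\lambda_i$. ∎

By induction, $\|\xi^k\|\le2\sqrt m$ for all $k$.

**Remark 3.1** The problem is regular. The linear part of $c$ has an inverse of norm at most $m$, so the singular values of $\nabla g$ lie in $[\frac1{2m},2]$ on the ball $\|\xi\|\le2\sqrt m$. Slater's condition holds. Lemma 3.1, applied at the solution with $L=I$, gives strict complementarity. The Hessian of the Lagrangian is $(1+2\omega\lambda_1)\mathrm{Id}$, so it satisfies Assumption 3.1 when $\lambda_1$ comes from the solution or from any subproblem.

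To measure how far constraint $j$ lags behind its predecessors, define for $2\le j\le m$

$$Z_j(\xi)=\sum_{i<j}\big(c_i(\xi)-c_j(\xi)\big)=1-j\xi_{j-1}+(j-1)\xi_j+\omega\|\xi\|^2.$$

**Lemma 3.2** *Suppose that Assumption 3.1 holds, and let an iteration of rank $r$ move from $\xi$ to $\xi'$.*

(a) *If $r\le j-2$, then $Z_j(\xi')\ge\min\{Z_j(\xi),\frac12\}$.*

(b) *In all cases, $Z_j(\xi')\ge Z_j(\xi)-2m\|\xi'-\xi\|$.*

(c) *If $r\ge j$ and the scaled tolerance is at most $\beta$, then $|Z_j(\xi)|\le m\beta$ and $Z_j(\xi')\ge\omega\|\xi'-\xi\|^2-m\beta$.*

**Proof** Let $\widetilde Z_j$ be the value at $T$ of the linearization of $Z_j$ at $\xi$. Then

$$Z_j(\xi')=(1-\alpha)Z_j(\xi)+\alpha\widetilde Z_j+\omega\|\xi'-\xi\|^2.$$

In case (a), Lemma 3.1 gives $T_{j-1},T_j=O(m^{-3/2})$, so $\widetilde Z_j=1+O(m^{-1/2})\ge\frac12$. Part (b) follows from convexity and $\|\nabla Z_j(\xi)\|\le2m$. In case (c), the values $c_1(\xi),\dots,c_j(\xi)$ differ by at most $\beta$. Their linearizations vanish at $T$ because their multipliers are positive, so $\widetilde Z_j=0$. ∎

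Thus constraint $j$ can catch up only in iterations of rank $j-1$. Through the curvature of the ball, such an iteration makes constraints $2,\dots,j-1$ lag again on a smaller scale. This leads to a recursion like that of the Tower of Hanoi. Write $S(p,q)=\sum_{i=0}^q\binom pi$.

**Lemma 3.3** *Suppose that Assumption 3.1 holds. Let $1\le m_0<m$ and $D\ge1$ be integers, and put*

$$M=S(m-m_0,D),\qquad\beta=m^{-(2D+8)2^D}.$$

*Consider a run up to and including its first iteration of rank $m$, if there is one. Suppose that each of these iterations with rank at least $m_0$ has scaled tolerance at most $\beta$. Then*

$$\Phi(x_k)\ge\frac{\sigma}{12\,m^{3/2}}\tag{3.4}$$

*for all $k<M$.*

**Proof** Put $\nu=\omega/(32m^2M^2)$, $\delta_0=\frac12$ and $\delta_{l+1}=\nu\delta_l^2$. Since $M\le m^D$ and $m\ge64$,

$$\delta_D\ge(\nu/2)^{2^D}\ge m^{-(2D+7)2^D}\ge m\beta.$$

We prove the following by induction on $j$.

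*Claim.* Let $m_0\le j\le m$ and $0\le l\le D$. If $Z_i(\xi^k)\ge\delta_l$ for all $m_0<i\le j$, and iteration $k'\ge k$ has rank at least $j$, then $k'-k+1\ge S(j-m_0,D-l)$.

The claim is trivial if $j=m_0$ or $l=D$. Otherwise, we may assume that $k'$ is the first such iteration and that $k'-k<M$. Lemma 3.2(c) gives $Z_j(\xi^{k'})\le m\beta\le\delta_l/2$. Hence $\min\{Z_j,\frac12\}$ falls by at least $\delta_l/(2M)$ in some iteration $k''$ with $k\le k''<k'$.

By Lemma 3.2(a) and the choice of $k'$, iteration $k''$ has rank exactly $j-1$. By (b), its step has norm at least $\delta_l/(4mM)$. By (c),

$$Z_i(\xi^{k''+1})\ge2\delta_{l+1}-m\beta\ge\delta_{l+1},\qquad m_0<i\le j-1.$$

Apply the induction hypothesis from $k$ to $k''$, and again from $k''+1$ to $k'$. Adding the two bounds gives

$$k'-k+1\ge S(j-1-m_0,D-l)+S(j-1-m_0,D-l-1)=S(j-m_0,D-l).$$

This proves the claim. Since $Z_i(0)=1$, no iteration with index below $M-1$ has rank $m$.

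As long as all earlier iterations have rank below $m$, the point $\xi^k$ is a convex combination of $0$ and targets whose last coordinate is $O(m^{-3/2})$. Then

$$\sum_ic_i(\xi^k)\ge1-\xi^k_m\ge\tfrac12,$$

so $\Phi(x_k)\ge b/(2\sqrt2\,m)$. This implies (3.4). ∎

**Theorem 3.1** *Apply Scheme 2.1 to the constraints (3.1) under Assumption 3.1.*

(i) *With Rule D and any step lengths, (3.4) holds for all $k<m^{(1-o(1))\log_2m}$.*

(ii) *After $m$ suitable redundant constraints are added, with Rule D and any step lengths, (3.4) holds for all $k<2^{m-1}$.*

(iii) *With Rule F and $\alpha_0=1$, one has $\Phi(x_1)\le\sigma m^{-7/2}$.*

**Proof** (i) Take $m_0=\lceil m/2\rceil$, and consider an iteration of rank $r\ge m_0$. The Gram matrix of $\nabla g_2,\dots,\nabla g_r$ is $\frac12\operatorname{tridiag}(-1,2,-1)$, with determinant $r2^{1-r}$. Appending vectors of norm at most one cannot increase a Gram determinant. Rule D therefore gives $t_k\le m2^{1-m/2}$, and the scaled tolerance is at most $2^{-m/3}$.

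Let $D=\lfloor\log_2m-3\log_2\log_2m\rfloor$. For large $m$ we have $(2D+8)2^D\log_2m\le m/3$. Lemma 3.3 applies with

$$M\ge\binom{\lfloor m/2\rfloor}D\ge\Big(\frac{\lfloor m/2\rfloor}D\Big)^D=m^{(1-o(1))\log_2m}.$$

(ii) Take $m_0=1$ and $D=m-1$, so that $M=2^{m-1}$. Add the constraints of Lemma 2.1 with $\eta=b\beta/\sqrt2$. The last paragraph of the proof of Lemma 3.3 does not use the tolerances, and shows inductively that $\Phi(x_k)>0$ up to and including the first iteration of rank $m$. So Lemma 2.1 supplies the hypothesis of Lemma 3.3.

(iii) For large $m$ we have $b\le\epsilon_0$, so $L_0=I$. All linearized constraints are active by Lemma 3.1. Hence $\xi^1=\mathbf 1_m$ and $\Phi(x_1)=b\omega m/\sqrt2$. ∎

Choosing $m$ of order $\epsilon^{-2/3}$ in (ii) shows that Rule D can need $2^{\Omega(\epsilon^{-2/3})}$ iterations to reach $\Phi\le\epsilon$. Part (ii) uses an extremely small shift $\eta$, whereas all data in part (i) are polynomially scaled.

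**Remark 3.2** Theorem 3.1 concerns steps along $d_k$. The printed Gu–Zhu algorithm, with $H_0=\mathrm{Id}$, does not leave the starting point of this problem. It finds $L_0=\{1\}$ and $d_0=be_1$. The full step reduces neither $h$ nor $f$, and $q_0=0$, so backtracking never ends. In particular, the descent property stated in [9, Lemma 3.3] can fail at infeasible points.

## 4 A Lower Bound for Quadratic Programs

Linear constraints have no curvature, so a different mechanism is needed. We use repeated folding, as in the polyhedral approximations of Ben-Tal and Nemirovski [2] and the sawtooth approximation of the square in [14]. The scales are chosen so that repairing a jump over the folds costs as much progress as the jump gained.

Let $N\ge8$ be even, and put

$$a=\tfrac45,\qquad\kappa=2^{-N/2-6},\qquad s=2^{-N}\kappa,\qquad\beta=\frac s{32}=2^{-3N/2-11},\qquad\tau=\frac{\kappa}{64\lceil\sqrt N\rceil}.$$

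Define $s_j=(2/a)^js$ for $0\le j\le N$, and

$$p_{-1}=0,\qquad p_j=2ap_{j-1}+100\kappa a^{-j}\quad(0\le j<N).$$

Summing geometric series gives $p_j\le500\kappa(2a)^j$, and then

$$s_N=\kappa a^{-N}\le\tfrac1{64},\qquad\sum_jp_js_j\le\tfrac1{24},\qquad s_N\sum_jp_j\le\tfrac14,\qquad\tau\sum_jp_j\le\tfrac1{256}.\tag{4.1}$$

The variables are $x=(y,u,z_0,\dots,z_{N-1},v)$, where $v\in\mathbb R^m$ and $m=2N+3$. We write $z_N$ for $s_Ny$. The constraints are indexed by $A$, $B$, $C$ and the pairs $(j,\pm)$ with $0\le j<N$. The two indices $(j,\pm)$ form *layer* $j$. In this section, put

$$c_{j,\pm}=\pm az_{j+1}-z_j-s_j,\qquad c_C=z_0-2s,\qquad c_A=0,\qquad\ell=\tfrac12-y+\sum_jp_jz_j.$$

The constraints are

$$g_i=u+c_i+\beta v_i\quad(i\ne B),\qquad g_B=\tau\ell-u+\beta v_B.\tag{4.2}$$

The variables $v_i$ make all gradients linearly independent. The gradients have norms in $[1,2]$, and every coefficient is rational with $O(N)$ bits.

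**Lemma 4.1** *There is a feasible point of norm at most $\frac23$. The optimal multiplier vector satisfies $\|\lambda^*\|_1\Phi(0)\le3$.*

**Proof** Take $y=\frac58$, $u=-\tau/24$, $v=0$, and $z_j=a|z_{j+1}|-s_j$ for $j=N-1,\dots,0$. Then $|z_j|\le s_j$, all $c_i\le0$, and $\ell\le-\frac1{12}$. This point $\bar x$ has norm at most $\frac23$, and all $g_i(\bar x)\le-\tau/24$. Lagrangian duality gives $\|\lambda^*\|_1\tau/24\le f(\bar x)\le\frac29$. Finally, $\Phi(0)=\tau/2$. ∎

For the next three lemmas, fix $x$ with $\|x\|\le1$, a set $L\subseteq L(x,\beta)$ and a number $\psi\ge0$. With $E=\Phi(x)-u+\beta$, we have

$$c_i(x)\le E\quad(i\ne B),\qquad c_i(x)\ge E-3\beta\quad(i\in L\setminus\{B\}).\tag{4.3}$$

The first inequality implies

$$E\ge0,\qquad z_j\ge-s_j-E\quad(j<N),\qquad|z_0|\le2s+E.\tag{4.4}$$

Let $T=(\hat y,\hat u,\hat z,\hat v)$ be the point of least norm satisfying $g_i\le\psi$ for $i\in L$. This is the target of (2.1) when $H_k=\mathrm{Id}$ and $\Psi^0=\psi$. Lemma 4.1 gives $\|T\|\le\frac23$.

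Write $T=-\sum_i\lambda_i\nabla g_i$, with multipliers vanishing outside $L$. Put $\mu=\tau\lambda_B$ and $\Lambda_j=\lambda_{j,+}+\lambda_{j,-}$. Since $g_i(0)\le0$ for $i\ne B$,

$$\|T\|^2=\sum_i\lambda_i(g_i(0)-\psi)\le\lambda_B(\tau/2-\psi)\le\mu/2.\tag{4.5}$$

Stationarity in the variables $z_j$ gives

$$\Lambda_0=\hat z_0+\mu p_0+\lambda_C,\qquad\Lambda_j=\hat z_j+\mu p_j+a(\lambda_{j-1,+}-\lambda_{j-1,-})\quad(1\le j<N).\tag{4.6}$$

**Lemma 4.2** *If $C\in L$, there is $J<N$ such that $L$ contains no index of layer $J$ and no index $(j,-)$ with $j<J$.*

**Proof** Let $J$ be the first layer missing from $L$, with $J=N$ if none is missing. We prove by induction on $j\le J$ that

$$a^j(z_j-s_j)\ge s-3\beta-3\beta\sum_{i<j}a^i.$$

The right side is at least $14\beta$. For $j=0$ the inequality follows from $C\in L$ and (4.3).

Suppose it holds for some $j<J$, and let $(j,\varsigma)\in L$. By (4.3) and $as_{j+1}=2s_j$,

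$$\varsigma az_{j+1}\ge as_{j+1}+E+(z_j-s_j-3\beta).\tag{4.7}$$

Hence $\varsigma z_{j+1}>s_{j+1}+E$. Since $|y|\le1$, this forces $j+1<N$. Then (4.4) forces $\varsigma=+$, and multiplying (4.7) by $a^j$ completes the induction. Along the way we have shown that $J<N$ and that no index $(j,-)$ with $j<J$ lies in $L$. ∎

**Lemma 4.3** *If $\lambda_A=0$, then $\|T\|+|\hat z_0|/\kappa\le\frac18$.*

**Proof** Deleting constraints with zero multipliers does not change $T$. We compare $T$ with points having $y=0$, $v=0$, $u=\tau$ and all $z_j\le5\tau$. Such points satisfy $g_B\le0$ by (4.1).

*Case 1: $\lambda_C=0$.* Take $z_j=5\tau$ for all $j<N$. All layer constraints hold, so $\|T\|\le6\tau\sqrt N\le\frac3{32}\kappa$. The claim follows.

*Case 2: $\lambda_C>0$.* With $J$ from Lemma 4.2, take

$$z_0=-\tau,\qquad z_{j+1}=(z_j-\tau)/a\quad(j<J),\qquad z_j=5\tau\quad(J<j<N).$$

This point satisfies all constraints in $L\setminus\{A\}$, and $|z_j|\le6\tau a^{-j}$. Hence $\|T\|\le8\tau a^{-N}\le s_N/8$, and (4.1) gives $|\ell(T)|\le1$.

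By linear independence, $T\ne0$. So (4.5) gives $\lambda_B>0$ and $\psi<\tau/2$. Adding the equations $g_B(T)=\psi$ and $g_C(T)=\psi$ yields $|\hat z_0|\le3s+2\tau$. Therefore

$$\|T\|+|\hat z_0|/\kappa\le\tfrac1{512}+3\cdot2^{-N}+\tfrac1{32}\le\tfrac18.\qquad∎$$

**Lemma 4.4** *If $\lambda_A>0$, then $|z_0|\le3s$. If also $\|T\|>\frac18$, then*

$$\kappa|\hat y-y|\le|\hat z_0-z_0|+s.\tag{4.8}$$

**Proof** Since $A\in L$, (4.3) gives $E\le3\beta$, and so $|z_0|\le3s$. If $i\ne B$ and $\lambda_i>0$, then $g_i(T)=g_A(T)$. For such $i$,

$$|c_i(T)|\le2\beta,\qquad|c_i(x)|\le3\beta.\tag{4.9}$$

We first show that $\lambda_C=0$. Otherwise $\hat z_0\ge2s-2\beta>0$, and $\Lambda_0>0$ by (4.6). Take $J$ from Lemma 4.2. If $j<J$ and $\hat z_j,\Lambda_j>0$, then $\lambda_{j,+}>0=\lambda_{j,-}$. Thus $a\hat z_{j+1}\ge\hat z_j+s_j-2\beta>0$, and $\Lambda_{j+1}>0$ by (4.6). We reach $\Lambda_J>0$, which is impossible.

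Now let $\|T\|>\frac18$, so that $\mu>\frac1{32}$ by (4.5). If $|\hat z_0-z_0|\ge2\kappa$, then (4.8) holds because $|\hat y-y|\le2$. We may therefore assume $|\hat z_0|\le2\kappa+3s$.

We claim that $0<\Lambda_j<2\mu p_j$ for every $j<N$. Suppose this holds for all layers $i<j$. By (4.9), these layers satisfy $a|\hat z_{i+1}|\le|\hat z_i|+s_i+2\beta$. Multiplying by $a^i$ and summing gives

$$a^j|\hat z_j|\le|\hat z_0|+(2^j-1)s+10\beta\le3\kappa.$$

Then (4.6) gives

$$|\Lambda_j-\mu p_j|\le3\kappa a^{-j}+2a\mu p_{j-1}<\mu p_j,$$

which proves the claim.

Every layer thus has a positive multiplier. By (4.9),

$$a|\hat z_{j+1}-z_{j+1}|\le|\hat z_j-z_j|+5\beta,\qquad0\le j<N.$$

Multiply by $a^j$ and sum. Since $a^Ns_N=\kappa$ and $25\beta\le s$, we obtain (4.8). ∎

To include the steps (2.2), the theorem allows small errors and some negative step lengths.

**Theorem 4.1** *For the constraints (4.2), let $x_0=0$. Let $d_k$ solve (2.1) with $H_k=\mathrm{Id}$, any $\sigma_k>0$ and any $L_k\subseteq L(x_k,\beta)$. Suppose that*

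$$x_{k+1}=x_k+\alpha_kd_k+\zeta_k,\qquad|\alpha_k|\le1,\qquad\|\zeta_k\|\le\beta,$$

*and that $f(x_k+\alpha_kd_k)\le f(x_k)$ whenever $\alpha_k<0$. Then*

$$\|x_k\|\le0.7\quad\text{and}\quad\Phi(x_k)\ge\tau/16>\beta\qquad\text{for all }k\le2^{N-6}.$$

**Proof** Consider one iteration with $\|x\|\le1$, and put $x'=x+\alpha(T-x)$. If $\alpha<0$, convexity of the norm gives $\|x'\|\le\|x\|\le\|T\|$. In all cases $\|x'\|\le\max\{\|x\|,\frac23\}$. Hence $\|x_k\|\le\frac23+k\beta\le0.7$.

Define $V(x)=y-|z_0|/\kappa$. We show that

$$V(x')\le\max\{V(x),\tfrac18\}+7\cdot2^{-N}.\tag{4.10}$$

*Case 1: $\|T\|\le\frac18$ and $\alpha<0$.* Then $V(x')\le\|x'\|\le\frac18$.

*Case 2: $\alpha\ge0$ and $\lambda_A=0$.* Since $|z_0'|\ge(1-\alpha)|z_0|-\alpha|\hat z_0|$, Lemma 4.3 gives $V(x')\le(1-\alpha)V(x)+\alpha/8$.

*Case 3: $\|T\|\le\frac18$, $\alpha\ge0$ and $\lambda_A>0$.* Then $V(x')\le y'\le\max\{y,\frac18\}$, and $y\le V(x)+3\cdot2^{-N}$ by Lemma 4.4.

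*Case 4: $\|T\|>\frac18$.* Lemma 4.3 forces $\lambda_A>0$. By (4.8), $\kappa(y'-y)\le|z_0'|+|z_0|+s$. Hence

$$V(x')\le V(x)+(2|z_0|+s)/\kappa\le V(x)+7\cdot2^{-N}.$$

This proves (4.10). The error $\zeta_k$ changes $V$ by at most $2\beta/\kappa\le2^{-N}$. So $V(x_k)\le\frac18+8k2^{-N}\le\frac14$ for $k\le2^{N-6}$.

At such a point, (4.4) and (4.1) give

$$\ell\ge\frac14-\frac{2s+E}\kappa-\frac1{24}-E\sum_jp_j\ge\frac15-\frac E\tau.$$

Therefore

$$\Phi\ge g_B\ge\tau/5-E-u-\beta=\tau/5-\Phi-2\beta.$$

Since $\beta\le\tau/40$, it follows that $\Phi\ge\tau/16>\beta$. ∎

**Corollary 4.1** *Let $H_k=\mathrm{Id}$ and $x_0=0$.*

(i) *For every $\epsilon_0\le2^{-23}$, there is a problem (4.2) with $O(\log(1/\epsilon_0))$ constraints on which every run of Scheme 2.1 with $t_k\le\epsilon_0$ has $\Phi(x_k)>\epsilon_0$ for all $k\le2^{-16}\epsilon_0^{-2/3}$.*

(ii) *Fix the parameters of the Gu–Zhu algorithm. For every even $N\ge8$, there is a strictly convex quadratic program with $2N+3$ linearly independent constraints, and rational data of length polynomial in $N$, on which the algorithm does not stop within $2^{N-6}$ iterations. This holds for every dwindling function, and for every other rule for accepting its trial points.*

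**Proof** (i) Take the largest even $N$ with $\beta\ge\epsilon_0$. Then $2^{3N/2+14}>1/\epsilon_0$, and Theorem 4.1 applies.

(ii) Multiply all constraints (4.2) by an integer $W$. In the original units, the tolerances are then at most $\epsilon_0/W$. Choose $W$ so large that $\epsilon_0/W\le\beta$, that $W\tau/16>\epsilon$, and that every nonsingular square submatrix of the scaled Jacobian has an inverse of norm at most $\beta/\sqrt m$. By Cramer's rule, $W$ needs only polynomially many bits.

We check inductively that the steps satisfy the hypotheses of Theorem 4.1. This is clear for full steps. For a step $\alpha q_k$, the bounds $\|x_k\|\le0.7$ and $\|x_k+d_k\|\le\frac23$ give $|\rho_k|<1$. Put $\alpha_k=\alpha\rho_k$ and $\zeta_k=\alpha\rho_k\bar d_k$. Then $\|\zeta_k\|\le\beta$ by (2.2). If $\rho_k<0$, then $x_k^{\rm T}d_k>0$, so $\|d_k\|\le\|x_k+d_k\|<1$ and

$$f(x_k+\alpha_kd_k)-f(x_k)=-\alpha\rho_k^2+\tfrac12\alpha^2\rho_k^2\|d_k\|^2\le0.$$

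Theorem 4.1 now gives $h(x_k)\ge W\tau/16>\epsilon$ for $k\le2^{N-6}$. ∎

**Remark 4.1** The identity is the exact Hessian of these problems. The BFGS and DFP updates started from it never change it, so they are covered as well. With all constraints in the subproblem and $\sigma_0\ge1$, one full step gives the solution.

## 5 Sharpness of the Exponent

Let the constraints be affine and consistent, with $\|\nabla g_j\|\le G$. Let $x^*$ be the solution and $\lambda^*$ a multiplier vector. Put

$$P(x)=f(x)+\|\lambda^*\|_1\Phi(x),\qquad\Delta=P(x_0).$$

Comparison with the Lagrangian gives

$$P(x)\ge f(x^*)+\tfrac12\|x-x^*\|^2.\tag{5.1}$$

Call the problem *normalized* if $G\le2$ and $\Delta\le3$. The problems (4.2), started from $0$, are normalized by Lemma 4.1.

We use the ratio test

$$\alpha_k=\max\{\alpha\in[0,1]:\Phi(x_k+\alpha d_k)\le(1-\alpha)\Phi(x_k)\},\tag{5.2}$$

and write $T_k=x_k+d_k$. As in dual active set methods [8], the values $f(T_k)$ increase. The tolerance makes this increase large whenever the step is short.

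**Lemma 5.1** *Use Rule F, identity matrices and (5.2), and suppose that $\Psi^0=0$ in iterations $k$ and $k+1$. If $\alpha_k<1$, then $\alpha_k>0$ and*

$$f(T_{k+1})-f(T_k)\ge\frac{\epsilon_0^2}{2G^2}\Big(\frac{1-\alpha_k}{\alpha_k}\Big)^2.$$

**Proof** Some constraint $j$ blocks the step, that is,

$$g_j(T_k)>0,\qquad(1-\alpha_k)\big(g_j(x_k)-\Phi(x_k)\big)+\alpha_kg_j(T_k)=0.$$

The first relation shows that $j\notin L_k$. The second then gives $\alpha_k>0$ and $g_j(T_k)\ge\epsilon_0(1-\alpha_k)/\alpha_k$.

Also $g_j(x_{k+1})=(1-\alpha_k)\Phi(x_k)=\Phi(x_{k+1})$. So $j\in L_{k+1}$ and $g_j(T_{k+1})\le0$, whence $\|T_{k+1}-T_k\|\ge g_j(T_k)/G$.

If $i\in L_k$ is active at $T_k$, then

$$g_i(x_{k+1})=(1-\alpha_k)g_i(x_k)\ge\Phi(x_{k+1})-\epsilon_0,$$

so $i\in L_{k+1}$. The KKT conditions for $T_k$ now give $T_k^{\rm T}(T_{k+1}-T_k)\ge0$. Thus $f(T_{k+1})-f(T_k)\ge\frac12\|T_{k+1}-T_k\|^2$. ∎

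**Theorem 5.1** *Scheme 2.1 with Rule F, $H_k=\mathrm{Id}$, $\sigma_k\ge\sqrt{2\Delta}$ and the steps (5.2) reaches $x^*$ in at most*

$$1+12\,(G^2\Delta/\epsilon_0^2)^{1/3}$$

*iterations. Hence, for normalized problems with Rule F, $H_k=\mathrm{Id}$ and $\sigma_k\ge\sqrt6$, the worst-case number of iterations under the best step lengths is $\Theta(\epsilon_0^{-2/3})$ as $\epsilon_0\to0$.*

**Proof** Put $\Gamma_k=P(x_k)-f(T_k)$. Since $f(T_k)\le f(x^*)$, (5.1) gives $\Gamma_k\ge\frac12\|x_k-x^*\|^2$. Convexity and (5.2) give

$$P(x_{k+1})\le P(x_k)-\alpha_k\Gamma_k.\tag{5.3}$$

Thus $\|x_k-x^*\|\le\sqrt{2\Delta}$, and $\Psi^0=0$ throughout.

If $\alpha_k=1$, then $T_k$ is feasible and hence equals $x^*$. If $\|x_k-x^*\|\le\epsilon_0/(2G)$, then $L_k$ contains every constraint active at $x^*$, so $T_k=x^*$ and $\alpha_k=1$.

Put $\gamma_k=8G^2\Gamma_k/\epsilon_0^2$, and suppose that $\alpha_k<1$. Then $\gamma_k>1$. By (5.3) and Lemma 5.1,

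$$\gamma_k-\gamma_{k+1}\ge\alpha_k\gamma_k+4\Big(\frac{1-\alpha_k}{\alpha_k}\Big)^2\ge\tfrac12\gamma_k^{2/3}.$$

For the last inequality, use the first term if $\alpha_k\ge\frac12\gamma_k^{-1/3}$ and the second term otherwise.

Concavity of the cube root gives $\gamma_{k+1}^{1/3}\le\gamma_k^{1/3}-\frac16$. So at most $6\gamma_0^{1/3}$ iterations have $\alpha_k<1$. Since $\Gamma_0\le\Delta$, the upper bound follows. The lower bound is Corollary 4.1(i). ∎

**Remark 5.1** Let $h=\Phi$, and suppose that the dwindling function $\phi$ and the margin $\gamma_h$ of [9] satisfy $\gamma_h\phi(\alpha)\le\alpha$, as they do for $\phi(\alpha)=\alpha^{3/2}$. Then (5.2) gives

$$h(x_{k+1})\le(1-\gamma_h\phi(\alpha_k))\,h(x_j)\qquad\text{for all }j\le k.$$

So the steps that attain the optimal order pass the dwindling envelope test against every earlier iterate.

## 6 Conclusion

The subproblem of [9] has a cost that no choice of step lengths in $[0,1]$ removes. With the exact Hessian and a fixed tolerance, the best steps take $\Theta(\epsilon_0^{-2/3})$ iterations on normalized quadratic programs, and this can be exponential in the number of constraints. With the determinant test and nearly exact Hessians, even a well-conditioned convex problem requires superpolynomially many iterations.

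The lower bounds do not cover arbitrary matrices $H_k$, the second-order correction of [9, Algorithm 4.1], or working sets that retain constraints from earlier iterations. We do not know whether $m^{(1-o(1))\log_2m}$ is the largest possible lower bound for well-conditioned problems.
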